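# $\mathcal H_2$-gap model reduction from one dithered trajectory, without a stabilizing controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$-gap of Breiten, Beattie and Gugercin compares possibly unstable linear systems through their normalized coprime factors. We show that nearly optimal reduced models in this measure can be obtained from one noisy input-output trajectory. The loop may be open, or closed by an unknown nonlinear causal feedback that need not stabilize it. We assume that recorded Gaussian dither is injected on both sides of the controller. The disturbances must be independent of the dither and equivalent to sub-Gaussian input and output noise of known level $\rho\ge1$.

For every plant of order $n$ with $q$ inputs and outputs in total, $T$ samples give a squared $\mathcal L_2$ chordal error $O(\rho^2nq\log(qT)/T)$. The constant is absolute, however fast the signals grow. An oracle inequality replaces $n$ by the order of any model that nearly explains the noise-free trajectory. If the optimal stability margin is known to be at least $b$, we attain, for all reduced orders at once, the optimal $\mathcal H_2$-gap error plus $O(1/b)$ times the chordal error bound. The rate is optimal up to the logarithm, and the factor $1/b$ cannot be removed. The estimator is a nonconvex search. A semidefinite variant of polynomial size recovers the frequency response, with a squared error bound that is quadratic in the order.

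## 1 Introduction

Let a plant be described at sampling instants by the linear time-invariant system
$$
x_{t+1}=Ax_t+Bu_t+f_t,\qquad y_t=Cx_t+v_t,\qquad 0\le t<T. \tag{1}
$$
Here $(A,B,C)$ is a minimal realization of order $n\ge1$ of the $p\times m$ transfer function $G(\zeta)=C(\zeta I-A)^{-1}B$, and $f,v$ are disturbances. We put $q=m+p$ and take $T\ge2$. The spectrum of $A$ is unrestricted, and $n$ may be very large. A reduced model of such a plant is usually wanted for the design of a stabilizing feedback, so it should be obtainable without one.

Breiten, Beattie and Gugercin [6] proposed to measure the reduction error by the $\mathcal H_2$-gap $\delta_2$, which is the $\mathcal H_2$ distance between normalized left-coprime factors. This leads to the approximation problem
$$
\gamma_k=\inf\{\delta_2(G,H):\ \deg H\le k\}.
$$
Working in continuous time, they showed that the closed-loop factors can be interpolated without computing the full-order feedback law. Their method uses the system matrices. We ask how closely $\gamma_k$ can be approached when neither the matrices nor a stabilizing feedback are available.

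We consider one experiment of the form
$$
u_t=z^u_t+\mathcal K_t\,(y_0-z^y_0,\dots,y_t-z^y_t). \tag{2}
$$
The $\mathcal K_t$ are arbitrary, unknown, measurable maps. The *dither* $z_t=(z^y_t,z^u_t)$ is standard Gaussian white noise, independent of $(x_0,f,v)$. The data are $z$ and $w=(y,u)$, both regarded as vectors in $\mathbb R^{qT}$. In open loop, $\mathcal K_t=0$ and $z^y$ is used only by the estimator.

Let $\mathcal B(G)\subset\mathbb R^{qT}$ be the space of disturbance-free trajectories $(y,u)$ with arbitrary initial state. We assume throughout that there are a random vector $d$, determined by $(x_0,f,v)$, and a known $\rho\ge1$ such that
$$
w-d\in\mathcal B(G),\qquad \mathbb E\,e^{\langle a,d\rangle}\le e^{\rho^2\|a\|^2/2}\quad\text{for all }a\in\mathbb R^{qT}. \tag{3}
$$
If $f=B\nu$, one can take $d=(v,-\nu)$. The noise model of normalized LQG control then has $\rho=1$. Colored noise of unknown spectrum is allowed, and Remark 2 covers general process noise.

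Finite-sample results are known in several neighboring settings. For stable plants, $\mathcal H_2$ rates and low-order approximations were obtained in [13, 18], and marginally stable plants are treated in [2]. Explosive systems with a measured state are studied in [9, 17] under a regularity condition on the unstable eigenvalues. Zhang, Nakahira and Qu [22] learn the unstable part of a partially observed plant from repeated experiments. Worst-case identification in the $\nu$-gap is studied in [7]. The closest work is that of Al-Tawaha, Jin and Aljanaideh [1], who use instrumental variables to estimate Laurent coefficients from one closed-loop trajectory. Their controller is unknown but stabilizing, and their bounds contain transient and conditioning constants.

Our main result is an oracle inequality with no system-dependent constant. We construct an estimate $\widehat G$ such that, for each fixed model $G_*$ of order at most $r$, with probability at least $1-\eta$,
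$$
T\,\kappa_2(\widehat G,G_*)^2\lesssim\rho^2\Big(rq\log(qT)+\log\frac1\eta+\operatorname{dist}\big(w-d,\mathcal B(G_*)\big)^2\Big). \tag{4}
$$
Here $\kappa_2$ is the $\mathcal L_2$ chordal distance over the whole frequency axis. Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants only. The order $n$ does not appear in (4), and the last term vanishes for $G_*=G$.

Section 2 shows that $\kappa_2$ and $\delta_2$ are equivalent up to the inverse stability margin. Section 3 proves (4) and derives near-optimal reduction, a continuous-time version, a stabilization guarantee and a convex variant. Section 4 gives two families of examples that yield lower bounds. Section 5 concludes.

## 2 Left-coprime factorizations and the chordal metric

A *model* is a strictly proper real rational $p\times m$ function, taken with a minimal realization. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The norm $\|\cdot\|_2$ is the root mean square of $\|\cdot\|_{\rm F}$ over the unit circle. Functions on the circle are identified with sequences, with $\zeta^{-t}$ corresponding to time $t$.

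Let $P$ be the stabilizing solution of
$$
P=APA^T-APC^T(I+CPC^T)^{-1}CPA^T+BB^T .
$$
Put $S=(I+CPC^T)^{-1/2}$, $F=APC^TS^2$ and $A_F=A-FC$. The normalized left-coprime factorization $G=M^{-1}N$ is given by [4]
$$
G_F=[M,-N]=S\big([I,0]-C(\zeta I-A_F)^{-1}[F,B]\big). \tag{5}
$$
On the circle, $G_FG_F^*=I$, and $Q_G=I-G_F^*G_F$ is the orthogonal projector onto the graph $\{(G(\zeta)u,u)\}$, extended by continuity to the poles. Define the metrics
$$
\delta_2(G,H)=\min_{O^TO=I}\|G_F-OH_F\|_2,\qquad \kappa_2(G,H)=\|H_FQ_G\|_2=\tfrac1{\sqrt2}\|Q_G-Q_H\|_2. \tag{6}
$$
The matrix $O$ removes the constant orthogonal factor that normalization leaves free. Note that $\kappa_2^2\le q$. At each point of the circle, $\|Q_G-Q_H\|=\|H_FQ_G\|$, and away from poles $H_FQ_G$ has the same nonzero singular values as [21]
$$
(I+HH^*)^{-1/2}(G-H)(I+G^*G)^{-1/2}. \tag{7}
$$

A stabilizing linear controller $u=Ky$ yields the stable right inverse $V=\begin{bmatrix}I\\K\end{bmatrix}(M-NK)^{-1}$ of $G_F$. Its margin is $b(G,K)=\|V\|_\infty^{-1}$, and the optimal margin is $b(G)=\sup_Kb(G,K)\le1$; see [10].

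Let $P_+$ be the truncation to times $t\ge t_0$. If $y\in\ell_2$ is supported there, then so is $Vy$, and $\|y\|^2=\langle P_+G_F^*y,Vy\rangle$. Hence
$$
\|P_+G_F^*y\|\ge b(G)\,\|y\|. \tag{8}
$$

Proposition 1 of [6] bounds the $\mathcal L_2$ error by the $\mathcal H_2$-gap. For the chordal error there is also a converse, and it needs no winding number condition.

**Proposition 1.** *For all models, $\kappa_2(G,H)\le\delta_2(G,H)$. If $b(G),b(H)\ge b>0$, then*
$$
\delta_2(G,H)\le\sqrt6\,\kappa_2(G,H)/b.
$$

*Proof.* The first claim follows from $OH_FQ_G=(OH_F-G_F)Q_G$.

Put $W=G_FH_F^*$ and split it as $W_-+W_0+W_+$ according to negative, zero and positive times. We have
$$
H_F^*=G_F^*W+Q_GH_F^*. \tag{9}
$$
The two terms on the right are orthogonal, so $\|W\|_2^2=p-\kappa_2^2$. Neither $H_F^*$ nor $G_F^*(W_-+W_0)$ has a coefficient at a positive time. Thus (8), with $t_0=1$, gives $b\|W_+\|_2\le\kappa_2$. Exchanging $G$ and $H$ gives $b\|W_-\|_2\le\kappa_2$.

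Let $O$ be an orthogonal polar factor of $W_0$. Since $\|W_0\|\le1$, we have $\operatorname{tr}(W_0O^T)\ge\|W_0\|_{\rm F}^2$. Therefore
$$
\|G_F-OH_F\|_2^2\le2\big(p-\|W_0\|_{\rm F}^2\big)\le2(1+2b^{-2})\kappa_2^2 .\qquad\square
$$

*Remark 1.* In continuous time, [6] normalizes by $G_F(\infty)=[I,0]$ and takes $O=I$. Proposition 1 remains valid, with integration against $d\omega/2\pi$. Indeed, $\delta_2^2=\|W-I\|_2^2+\kappa_2^2$. After subtracting $G_F^*$ from both sides of (9), the same argument bounds each of the causal and anticausal parts of $W-I$ by $\kappa_2/b$.

Next we connect these metrics with a finite horizon. Let $\Pi_H$ be the orthogonal projector onto $\mathcal B(H)$. The symbol $*$ denotes causal convolution from rest, restricted to $0\le t<T$.

**Lemma 1.** *For all models $H,H'$ and all $a\in\mathbb R^{qT}$,*
$$
T\kappa_2(H',H)^2\le\|\Pi_{H'}(I-\Pi_H)\|_{\rm F}^2+\deg H,\qquad \|(I-\Pi_H)a\|\le\|H_F*a\|.
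$$

*Proof.* If $|\zeta|=1$ and $c\in\operatorname{ran}Q_H(\zeta)$, then $(\zeta^tc)_{t<T}$ is a complex trajectory of $H$. At a pole this follows by continuity.

Fix $\phi$ and let $\zeta$ run through the roots of $\zeta^T=e^{i\phi}$. Different roots give orthogonal trajectories. Together they span an $mT$-dimensional subspace of the complexification of $\mathcal B(H)$, whose dimension is at most $mT+\deg H$. Let $E$ be the projector onto this subspace, and define $E'$ likewise for $H'$. Then
$$
\sum_{\zeta^T=e^{i\phi}}\operatorname{tr}Q_{H'}(I-Q_H)=\operatorname{tr}E'(I-\Pi_H)+\operatorname{tr}E'(\Pi_H-E)\le\operatorname{tr}\Pi_{H'}(I-\Pi_H)+\deg H .
$$
Averaging over $\phi$ proves the first inequality.

For the second, extend $a$ and $c=H_F*a$ by zero, and put $a'=a-H_F^*c\in\ell_2(\mathbb Z)$. Since $H_FH_F^*=I$, the sequence $H_Fa'$ vanishes for $0\le t<T$. By (5), it is $S$ times the output error of an observer for $H$ driven by $a'$. When that error vanishes, the observer state obeys the state equation of $H$. So $a'$ restricts to an element of $\mathcal B(H)$, and $\|a-a'\|\le\|c\|$. $\square$

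*Remark 2.* Let $f=B_f\nu$, where $\nu$ and $v$ each satisfy the moment bound in (3) with constant one. Let $y^f$ be the response to $f$ from rest. Since $MC(\zeta I-A)^{-1}=SC(\zeta I-A_F)^{-1}$, Lemma 1 shows that (3) holds with
$$
d=(v,0)+(I-\Pi_G)(y^f,0),\qquad \rho=1+\|C(\zeta I-A_F)^{-1}B_f\|_\infty .
$$

## 3 $\mathcal H_2$-gap model reduction from one trajectory

We first isolate a component of the dither that passes through every feedback loop unchanged. We then use it to test candidate models.

Fix $0<\eta<1$, an integer $r\ge1$, and a comparison model $G_*$ of order at most $r$. Write $\Pi_*=\Pi_{G_*}$ and
$$
e_s^2=sq\log(qT)+\log(1/\eta)\quad(s=1,2,\dots),\qquad \xi=\|(I-\Pi_*)(w-d)\|. \tag{10}
$$
The model $G_*$ is used only in the analysis.

We need three standard tail bounds [5, 12]. Let $X$ be a fixed matrix with $\|X\|\le1$ and let $a$ be a fixed vector. Let $d$ satisfy the moment bound in (3), and let $g\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$. Each of the following fails with probability at most $2e^{-\lambda}$:
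$$
\begin{gathered}
\|Xd\|\le\rho\big(\|X\|_{\rm F}+\sqrt{2\lambda}\big),\qquad |\langle a,g\rangle|\le\sqrt{2\lambda}\,\|a\|,\\
|\langle Xg,g\rangle-\operatorname{tr}X\Sigma|\le2\sqrt\lambda\,\|X\|_{\rm F}+2\lambda .
\end{gathered}\tag{11}
$$

### 3.1 The part of the dither that feedback cannot see

Let $\mathcal B_0(G)$ be the $mT$-dimensional space of disturbance-free trajectories that start from rest, and let $\Pi_0$ be its orthogonal projector. Put
$$
z^0=\Pi_0z,\qquad z^1=z-z^0,\qquad w^1=w-z^0 .
$$
The next lemma rests on the parallel projection identity for feedback loops [8]. Its use to split Gaussian data into independent parts is in the spirit of data fission [14].

**Lemma 2.** *The vector $z^0$ is independent of $(w^1,z^1,d)$. Moreover, with probability at least $1-\eta/5$,*
$$
\|\Pi_*(I-\Pi_0)\|_{\rm F}+\|\Pi_*z^1\|\lesssim e_r+\xi. \tag{12}
$$

*Proof.* Fix $(x_0,f,v)$. Equations (1) and (2) determine $w=w(z)$ recursively. If $a\in\mathcal B_0(G)$, then $w+a$ satisfies (1) with the same initial state and disturbances. Equation (2) involves only $w-z$, so it is satisfied by the pair $(w+a,z+a)$. Thus
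$$
w(z+a)=w(z)+a .
$$
In particular, $w^1=w(z^1)$. The first claim follows because $z^0$, $z^1$ and $(x_0,f,v)$ are independent.

Put $\Delta=\|(I-\Pi_*)\Pi_0\|_{\rm F}$. Conditionally on $w^1-d$, the quantity $\xi=\|(I-\Pi_*)(w^1-d+z^0)\|$ is a $1$-Lipschitz function of a standard Gaussian vector. Its second moment is at least $\Delta^2$ and its variance is at most one. Gaussian concentration gives $\Delta\lesssim\xi+e_1$ with probability at least $1-\eta/10$.

Since $\operatorname{tr}\Pi_*\le\operatorname{tr}\Pi_0+r$, we have $\|\Pi_*(I-\Pi_0)\|_{\rm F}^2\le\Delta^2+r$. The first bound in (11), applied to $\Pi_*z^1=\Pi_*(I-\Pi_0)z$, completes the proof. $\square$

### 3.2 Testing models against the dither

The vector $w^1$ can be arbitrarily large. We therefore need estimates that depend only on its direction after filtering. Let
$$
\mathcal X_s=\{\Pi_{H'}(I-\Pi_H):\ \deg H,\deg H'\le\min(s,T)\}.
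$$

**Lemma 3.** *Let $d$ and $g$ be as in (11), and let $a$ be a random vector independent of $g$. Each of the following holds with probability at least $1-\eta/10$, simultaneously for all $s\ge1$ and $X\in\mathcal X_s$:*

(a) $\|Xd\|+\|X^Td\|\lesssim\rho(\|X\|_{\rm F}+e_s)$;

(b) $|\langle Xa,g\rangle|\lesssim e_s\|Xa\|$;

(c) $|\langle Xg,g\rangle-\operatorname{tr}X\Sigma|\lesssim e_s(\|X\|_{\rm F}+e_s)$.

*Proof.* Condition on $a$ when proving (b). A model of order $j\le\min(s,T)$ has a minimal realization whose state matrix is in real Jordan form, and hence is supported on four diagonals. It is described by at most $4j+jq\le3jq$ parameters.

The matrix $R$ that maps $(x_0,u)$ to $(y,u)$ is injective, because $j\le T$. Its entries are polynomials of degree at most $T$ in the parameters, and $\Pi_H=R(R^TR)^{-1}R^T$. For each of the at most $(s+1)^2$ pairs of orders, we can therefore write $X=\mathsf P/\mathsf p$ with $\mathsf p>0$. Here $\mathsf P$ and $\mathsf p$ are polynomials of degree at most $4qT^2$ in $k\le6q\min(s,T)$ variables.

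Put $J=(qT)^4$ and consider the polynomials
$$
\mathsf P_{ij}-\tfrac lJ\,\mathsf p,\qquad (\mathsf Pa)_i-\tfrac lJ(\mathsf Pa)_j,\qquad l=-J,\dots,J .
$$
The signs of the first family determine $X$ to within $(qT)^{-3}$ in Frobenius norm. The signs of the second family determine whether $Xa=0$. If $Xa\ne0$, they determine an entry of largest modulus, its sign, and all ratios to that entry to within $1/J$. So they determine $Xa/\|Xa\|$ to within $(qT)^{-3}$.

By Warren's theorem, in the form given in [11], $n_0\ge k$ polynomials of degree at most $n_1$ in $k$ real variables realize at most $(8en_0n_1/k)^k$ sign vectors in $\{-,0,+\}^{n_0}$. Choose one element of $\mathcal X_s$ for each sign vector that occurs there. The logarithm of the number chosen is $\lesssim sq\log(qT)$, whatever the size of $a$.

Apply (11) to these elements and their transposes, with $\lambda$ a large absolute multiple of $e_s^2$. A union bound over the elements and over $s$ proves the claims for them.

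Passing to an arbitrary element costs at most a constant times $(qT)^{-3}$ times $\|d\|+\rho$ in (a), $\|g\|$ in the normalized form of (b), and $\|g\|^2+qT+e_s$ in (c). These costs are absorbed, because (11) also gives $\|d\|/\rho,\ \|g\|\lesssim\sqrt{qT}+e_1$. $\square$

Algorithm 1 accepts a model if its residual is small and uncorrelated with the dither, as seen through every competing model. It combines instrumental variables [19] with estimation by pairwise tests [3]. The constant $c_0\ge1$ is absolute and is fixed in the proof of Theorem 1.

> **Algorithm 1.** Input: $w,z,\rho,\eta$ and, for steps 3 and 4, a number $0<b\le b(G)$.
>
> 1. Call $H$ *accepted at level* $j\ge1$ if $\deg H\le\min(j,T)$ and the following holds. For all $s\ge j$ and all $H'$ with $\deg H'\le\min(s,T)$, the matrix $X=\Pi_{H'}(I-\Pi_H)$ satisfies
> $$\|Xw\|\le c_0\rho(\|X\|_{\rm F}+e_s),\qquad|\langle Xw,z\rangle|\le c_0\rho\,e_s(\|X\|_{\rm F}+e_s).\tag{13}$$
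> 2. Let $\widehat G$ be any model accepted at the lowest possible level.
> 3. Among models with optimal margin at least $b$, let $\widetilde G$ minimize $\kappa_2(\cdot,\widehat G)$ to within $T^{-1/2}$.
> 4. For each $k$, let $\widehat G_k$ minimize $\delta_2(\widetilde G,\cdot)$ over models of order at most $k$, to within $T^{-1/2}$.

The tests (13) hold automatically once $e_s\ge\|w\|+\|z\|$. Step 2 is therefore a finite semialgebraic search. All selections are taken to be measurable.

**Theorem 1.** *Assume (1)–(3), with any feedback and any initial state. For each fixed $G_*$ of order at most $r$, with probability at least $1-\eta$,*
$$
T\kappa_2(\widehat G,G_*)^2\lesssim\rho^2(e_r^2+\xi^2).
$$
*On the same event, $\xi\le e_r$ implies $\deg\widehat G\le r$.*

*Proof.* If $r>T$, the claims follow from $\kappa_2^2\le q$ and $\deg\widehat G\le T$. So let $r\le T$.

We work on the event where (12) holds, together with Lemma 3(a) for $d$, $z$ and $z^0$, Lemma 3(b) for the pairs $(d,z)$ and $(w^1,z^0)$, and Lemma 3(c) for $z^0$. Its probability is at least $1-\eta$. Let $s\ge r$ be the least integer with $e_s\ge\xi$. Then $e_s^2\le2e_r^2+\xi^2$.

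We first show that $G_*$ is accepted at level $s$. Let $s'\ge s$, and let $X=\Pi_{H'}(I-\Pi_*)$ with $\deg H'\le\min(s',T)$. Then $Xw=Xd+Xc$, where $c=(I-\Pi_*)(w-d)$ has norm $\xi\le e_{s'}$. Hence
$$
\|Xw\|\le\|Xd\|+e_{s'},\qquad|\langle Xw,z\rangle|\lesssim e_{s'}\|Xd\|+e_{s'}\|X^Tz\| .
$$
By Lemma 3(a), the tests (13) hold if $c_0$ is a sufficiently large absolute constant.

It follows that $\widehat G$ is accepted at a level at most $s$, so $\deg\widehat G\le s$. In particular, (13) holds with index $s$ for $X=\Pi_*(I-\Pi_{\widehat G})$. Put $D=\|X\|_{\rm F}$. Since $w=w^1+z^0$ and $X=\Pi_*X$,
$$
\langle Xz^0,z^0\rangle=\langle Xw,z\rangle-\langle Xw,\Pi_*z^1\rangle-\langle Xw^1,z^0\rangle. \tag{14}
$$
Each term on the right has modulus $\lesssim\rho e_s(D+e_s)$. For the first, use (13). For the second, use (13) and (12). For the third, use Lemma 3(b) and
$$
\|Xw^1\|\le\|Xw\|+\|Xz^0\|\lesssim\rho(D+e_s).
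$$

For the left side of (14), note that $\operatorname{tr}X=D^2$. Therefore
$$
\operatorname{tr}X\Pi_0=D^2-\operatorname{tr}\big(X(I-\Pi_0)\Pi_*\big)\ge D^2-D\,\|\Pi_*(I-\Pi_0)\|_{\rm F}. \tag{15}
$$
Lemma 3(c) and (12) now give $D^2\lesssim\rho e_s(D+e_s)$, so $D\lesssim\rho e_s$. Finally, Lemma 1 gives $T\kappa_2(\widehat G,G_*)^2\le D^2+s$. $\square$

### 3.3 Near-optimal reduction in the $\mathcal H_2$-gap

Write $G=G_u+G_s$, where $G_s$ is stable and $G_u$, of order $n_u$, contains the poles with $|\zeta|\ge1$. Let $\mu_j$ be the optimal $\mathcal H_2$ error in approximating $G_s$ by a stable model of order at most $j$. Put $\ell=q\log(qT)/T$.

**Theorem 2.** *Assume (1)–(3) and $b(G)\ge b$, and run Algorithm 1 with $\eta=1/T$. Then*
$$
\mathbb E\,\kappa_2(G,\widehat G)^2\lesssim\rho^2\varepsilon^2,\qquad \mathbb E\sup_k\big(\delta_2(G,\widehat G_k)-\gamma_k\big)^2\lesssim\frac{\rho^2\varepsilon^2}{b^2} \tag{16}
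$$
*in each of the following cases.*

(a) *The feedback and initial state are arbitrary, and $\varepsilon^2=n\ell$.*

(b) *The loop is open, $x_0=0$, $f=B\nu$ and $d=(v,-\nu)$. Here*
$$\varepsilon^2=\min_{j\ge1}\big\{(n_u+j)\ell+\rho^2\mu_j^2\big\}.$$

(c) *We have $w-d\in\mathcal B_0(G)$ and $\mathbb E(w-d)(w-d)^T\preceq\Gamma^2I$ for some $\Gamma\ge1$. Here*
$$\varepsilon^2=\min_{r\ge1}\big\{r\ell+\Gamma^2\gamma_r^2\big\}.$$

*Proof.* On the exceptional event of Theorem 1, use $\kappa_2^2\le q$. For each $G_*$ of order at most $r$, this gives
$$
\mathbb E\,\kappa_2(G,\widehat G)^2\lesssim\kappa_2(G,G_*)^2+\rho^2\big(r\ell+\mathbb E\xi^2/T\big).
$$
In case (a), take $G_*=G$.

In case (b), take $G_*=G_u+H$ with $H$ stable. Then $\xi\le\|(G_s-H)*(u+\nu)\|$, and $u+\nu$ has second moment matrix at most $2\rho^2I$. Thus $\mathbb E\xi^2\le2\rho^2T\|G_s-H\|_2^2$. Also $\kappa_2(G,G_*)\le\|G_s-H\|_2$ by (7).

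In case (c), we have $G_F*(w-d)=0$. Lemma 1 gives $\xi\le\|(G_F-O(G_*)_F)*(w-d)\|$ for every orthogonal $O$. Hence $\mathbb E\xi^2\le\Gamma^2T\delta_2(G,G_*)^2$, while $\kappa_2\le\delta_2$.

Optimizing over $G_*$ proves the first bound. Since $G$ is admissible in step 3,
$$
\kappa_2(G,\widetilde G)\le2\kappa_2(G,\widehat G)+T^{-1/2}.
$$
Step 4 and the triangle inequality give
$$
\delta_2(G,\widehat G_k)\le\gamma_k+2\delta_2(G,\widetilde G)+T^{-1/2}.
$$
Proposition 1 now proves the second bound. $\square$

The algorithm does not use $n$, $n_u$ or $\Gamma$, and it need not know which case applies. In case (b) the trajectory may grow exponentially, and the plant enters $\varepsilon$ only through $n_u$ and the approximability of its stable part. In case (c) the optimal $\mathcal H_2$-gap errors of [6] themselves control the statistical error.

Fast sampling gives the corresponding result for the original continuous-time measure.

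**Corollary 1.** *Let $G(s)=C(sI-A)^{-1}B$ be a continuous-time plant with $b(G)\ge b$, $\|A\|\le\Omega$ and $\|B\|\|C\|\le\Omega$. Observe it for a time $\tau\ge2/\Omega$, using a zero-order hold and $T=\lceil\Omega^2\tau^2\rceil$ samples. Suppose that the sampled loop satisfies (1)–(3) and falls under case (a) or (b). Then the data determine continuous-time models $\widehat G_k$ of order at most $k$ that satisfy the second bound in (16). Here $\delta_2,\gamma_k,\mu_j$ are the continuous-time quantities, and $\ell=q\log(q\Omega\tau)/\tau$.*

*Proof.* Put $h=\tau/T$, so that $h\Omega\le1/2$ and $h\Omega^2\le1/\tau$. Let $G_h$ be the sampled plant. For $x=i\omega h$ with $|x|\le\pi$, put $\phi(x)=(1-e^{-x})/x$. Then
$$
G_h(e^x)-\phi(x)G(i\omega)=hC\psi_x(hA)B,\qquad\psi_x(a)=\frac{e^a-1}{a(e^x-e^a)}-\frac{\phi(x)}{x-a}.
$$
The singularities at $a=0$ and $a=x$ are removable, so $\psi_x$ is analytic and uniformly bounded on $|a|\le1$. Thus $\|\psi_x(hA)\|\lesssim1$. Also $\|G(i\omega)\|\le2\Omega/|\omega|$ for $|\omega|\ge2\Omega$. By (7),
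$$
\|Q_{G_h}(e^x)-Q_G(i\omega)\|\lesssim h\Omega+h|\omega|\min(1,\|G(i\omega)\|)\lesssim h\Omega .
$$
Define $\widehat Q(i\omega)=Q_{\widehat G}(e^{i\omega h})$ for $|\omega|\le\pi/h$. At higher frequencies, let it be the graph projector of the zero model. Integration yields
$$
\|\widehat Q-Q_G\|_2^2\lesssim\kappa_2(G_h,\widehat G)^2/h+qh\Omega^2 .
$$
Apply the first bound of Theorem 2 to $G_h$. In case (b), use $\|E_h\|_2^2\le h\|E\|_2^2$ for stable $E$, which follows from Cauchy–Schwarz on each sampling interval. Finally, perform steps 3 and 4 in continuous time, fitting the graph projector to $\widehat Q$ and using tolerance $\tau^{-1/2}$. Remark 1 completes the argument as before. $\square$

The estimate also supports reduced-order feedback design. We use three facts about the $\nu$-gap $\delta_\nu$ from [21]:

- It is a metric.
- It equals $\max_\zeta\|Q_G-Q_H\|$ when $\det(G_FH_F^*)$ has no zero on the circle and has winding number zero.
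- A controller $K$ stabilizes $G$ whenever $b(H,K)>\delta_\nu(G,H)$.

**Corollary 2.** *Assume (1)–(3). Let $\mathcal C$ be the class of models with order at most $r$, optimal margin at least $b$, and all eigenvalues of $A_F$ in $|\zeta|\le1-\alpha$. Suppose that some $G_*\in\mathcal C$ has $\delta_\nu(G,G_*)\le b/8$. Let $H\in\mathcal C$ minimize $\kappa_2(\cdot,\widehat G)$ to within $T^{-1/2}$. There is an absolute constant $c_1$ such that, on the event of Theorem 1, if*
$$
T\ge c_1\frac{\rho^2r(e_r^2+\xi^2)}{\alpha b^2},
$$
*then every controller with $b(H,K)\ge b/2$ stabilizes $G$.*

*Proof.* Let $\chi$ be the product of the characteristic polynomials of the matrices $A_F$ of $H$ and $G_*$. On the circle, each entry of $Q_H-Q_{G_*}$ has the modulus of a function in the space $\{\mathsf p/\chi^2:\deg\mathsf p\le2\deg\chi\}$. The reproducing kernel of this space has diagonal
$$
1+2\sum_{\chi(\lambda)=0}\frac{1-|\lambda|^2}{|\zeta-\lambda|^2}\le\frac{9r}\alpha .
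$$
For large $c_1$, Theorem 1 therefore gives $\max_\zeta\|Q_H-Q_{G_*}\|\le b/4$. So $W=(G_*)_FH_F^*$ has all singular values at least $\sqrt{15}/4$.

Suppose that $x\in\ell_2$ is supported on $t<0$ and $Wx$ on $t\ge0$. Equations (8) and (9), applied to $G_*$ and $H$, give $b\|Wx\|\le(b/4)\|x\|$, so $x=0$. Thus the Toeplitz operator with symbol $W$ on $t<0$ is injective. Exchanging the two models shows that its adjoint is injective too. Its index is zero, and hence so is the winding number of $\det W$.

It follows that $\delta_\nu(H,G_*)\le b/4$, and so $\delta_\nu(G,H)\le3b/8<b(H,K)$. $\square$

### 3.4 A convex variant

We do not know how to carry out Algorithm 1 efficiently. At the price of a second factor $r$ and further powers of $q\log(qT/\eta)$, the frequency response can be recovered by convex programming. We use local polynomial relations with a transient term, as in [15, 16], and test them against the dither.

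Let $T$ be a power of two and let $r\le T$ be given. Put $L=q\log(qT/\eta)$, so that $e_r^2\le rL$. Write $\zeta_k=e^{2\pi ik/T}$ and $\check a_k=T^{-1/2}\sum_ta_t\zeta_k^{-t}$. Let $\mathcal P_j$ be the space of complex Laurent polynomials with powers between $-j$ and $j$. For such a polynomial, a subscript $k$ denotes its value at $\zeta_k$.

For each dyadic interval $\mathcal I\subset\{0,\dots,T-1\}$, we seek $Y\in\mathcal P_r^{q\times q}$, $g\in\mathcal P_r^q$ and vectors $\sigma_k$. With the residual $\epsilon_k=Y_k\check w_k-g_k$ and a large absolute constant $c_2$, the constraints are:

(C1) $Y_k$ is Hermitian, $0\preceq Y_k\preceq I$, and $\operatorname{tr}Y_k\ge p-\frac12$ for $k\in\mathcal I$.

(C2) $\|\epsilon_k-\sigma_k\|\le c_2\rho\sqrt L$ for $k\in\mathcal I$, and $\sum_{k\in\mathcal I}\|\sigma_k\|^2\le rL$.

(C3) For each dyadic $J\subset\mathcal I$, the orthogonal projection of $(\epsilon_k)_{k\in J}$ onto $\{(\Psi_k\check z_k)_{k\in J}:\Psi\in\mathcal P_{2r}^{q\times q}\}$ has norm at most $c_2\rho L\sqrt r$.

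These are $2T-1$ semidefinite feasibility problems, each of size polynomial in $qT$. Choose a solution on each maximal feasible interval. There, let $\widehat Q_k$ project onto eigenvectors for the $m$ smallest eigenvalues of $Y_k$. At any remaining node, choose $\widehat Q_k$ arbitrarily.

**Theorem 3.** *Assume (1)–(3) and fix $G_*$ of order at most $r$. With probability at least $1-\eta$, the condition $\xi\le e_r$ implies*
$$
\frac1T\sum_k\|\widehat Q_k-Q_{G_*}(\zeta_k)\|_{\rm F}^2\lesssim\frac{\rho^2r^2L^6}T .
$$
*The condition holds automatically if $G_*=G$.*

*Proof.* We use (12) and the tail bounds (11), with a union bound over at most $4T^2$ nodes or pairs of dyadic intervals. In particular, for all $k$,
$$
\|\check d_k\|/\rho+\|\check z_k\|+\|\check z^0_k\|\lesssim\sqrt L .
$$

Put $Q=Q_{G_*}$ and $\varphi=|\det(\zeta I-A_F)|^2$, with $A_F$ belonging to $G_*$. By (5), $\varphi Q\in\mathcal P_r^{q\times q}$. Call a dyadic interval $J$ *regular* if $\min_J\varphi_k\ge(1-\frac1{2p})\max_J\varphi_k$, and then put $\varphi_J=\varphi/\max_J\varphi_k$. Singletons are regular, so the maximal regular intervals partition the nodes.

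*Counting intervals.* At each dyadic scale, at most $r$ intervals contain a node within $1/T$ of an eigenvalue $\lambda_i$ of $A_F$. On the other intervals, $\log\varphi$ agrees with $2\sum_i\log\max(|\zeta-\lambda_i|,1/T)$. The total variation of this function around the circle is at most $4r\log(2T)$, and each irregular interval uses at least $1/(2p)$ of it. Summing over scales, the number of maximal regular intervals is $\lesssim pr\log^2(2T)\le rL^2/q$.

*Regular intervals are feasible.* Take $Y=\varphi_J(I-Q)$, which satisfies (C1). Write $w=w_*+c+d$ with $w_*\in\mathcal B(G_*)$ and $\|c\|=\xi$.

By controllability, $w_*$ extends to a finitely supported trajectory on $\mathbb Z$, which $Y$ annihilates. The cyclic convolution of $Y$ with $w_*$ therefore vanishes for $r\le t<T-r$. Its Fourier transform is given by some $g\in\mathcal P_r^q$.

With $\sigma_k=Y_k\check c_k$ we obtain $\epsilon_k=Y_k\check d_k+\sigma_k$, and (C2) follows. The spaces in (C3) are independent of $d$ and have dimension at most $5rq^2$. So (C3) follows from (11).

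*Solutions are accurate.* Each maximal regular interval $J$ lies in a maximal feasible interval. Let $Y,g,\epsilon$ belong to the solution chosen there. Put
$$
D^2=\sum_{k\in J}\|Y_kQ(\zeta_k)\|_{\rm F}^2,\qquad\Psi=\varphi_JYQ\in\mathcal P_{2r}^{q\times q},\qquad\epsilon'=Y\check w^1-g=\epsilon-Y\check z^0 .
$$
With inner products taken over $J$, the analogue of (14) is
$$
\langle\Psi^*Y\check z^0,\check z^0\rangle=\langle\epsilon,\Psi\check z\rangle-\langle\Psi^*\epsilon,Q\check z^1\rangle-\langle\Psi^*\epsilon',\check z^0\rangle. \tag{17}
$$
By (C3), the first term on the right has modulus $\lesssim\rho L^{3/2}\sqrt r\,D$. By (C2), both $\|\Psi^*\epsilon\|$ and $\|\Psi^*\epsilon'\|$ are $\lesssim\rho\sqrt L\,D+\sqrt{rL}$. The proof of Lemma 1 and (12) give $\|Q\check z^1\|\le\|\Pi_*z^1\|\lesssim\sqrt{rL}$.

The vector $\Psi^*\epsilon'$ lies in the space $\{Y'\check w^1-g':Y'\in\mathcal P_{3r}^{q\times q},\,g'\in\mathcal P_{3r}^q\}$, restricted to $J$. This space has dimension $\lesssim rq^2$ and is independent of $z^0$ by Lemma 2. The projection of $\check z^0$ onto it has norm $\lesssim L\sqrt r$. Hence the right side of (17) has modulus $\lesssim\rho L^{3/2}\sqrt r\,D+rL^2$.

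The block diagonal matrix $\Psi^*Y$ has trace at least $D^2/2$, Frobenius norm at most $D$, and norm at most one. Its range lies in that of $Q$. As in (15), its trace against the covariance of $\check z^0$ has real part at least $D^2/2-O(\sqrt{rL})D$.

The sequences $(Y_k)_{k\in J}$ with $Y\in\mathcal P_r^{q\times q}$ and $\max_J\|Y_k\|\le1$ form the unit ball of a space of dimension $\lesssim rq^2$. This ball has a $(qT)^{-3}$-net whose cardinality has logarithm $\lesssim rL^2$. By (11), uniformly in $Y$, the left side of (17) differs from the trace against the covariance by $\lesssim L\sqrt r\,(D+L\sqrt r)$. Combining these bounds gives
$$
D^2\lesssim\rho^2rL^3 .
$$

*Passing to projectors.* At each node we claim that $\|\widehat Q-Q\|\le4\sqrt m\,\|YQ\|_{\rm F}$. If the $p$-th largest eigenvalue of $Y$ is at least $1/4$, this follows from $I-\widehat Q\preceq16Y^2$. Otherwise $\operatorname{tr}Y(I-Q)\le p-3/4$. Then (C1) gives $\operatorname{tr}YQ\ge1/4$, and the claimed bound is at least one.

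Thus $\|\widehat Q-Q\|_{\rm F}^2\le16q^2\|YQ\|_{\rm F}^2$. Summing over the maximal regular intervals and using $q\le L$ finishes the proof. $\square$

## 4 Examples and lower bounds

Both examples use the open-loop experiment with $x_0=0$, $f=0$ and white Gaussian $v$ of covariance $\rho^2I$. This experiment satisfies (1)–(3).

### 4.1 A bank of resonators

**Proposition 2.** *Let $n\ge2$ and $T\ge c_3(\rho nq)^6$, where $c_3$ is a large absolute constant. For every estimator $\widehat G$ there is a stable plant of order at most $n$, with $b(G)\ge1/\sqrt2$, such that with probability at least $1/2$,*
$$
\delta_2(G,\widehat G)^2\ge\kappa_2(G,\widehat G)^2\gtrsim\rho^2n(q+\log T)/T .
$$

*Proof.* Put $k=\lfloor n/2\rfloor$, $\bar m=\max(m,p)$, $J_0=\lceil\sqrt T\rceil$ and $J=2kJ_0+1$. Choose $2^{\bar m}$ unit vectors in $\mathbb R^{\bar m}$ at mutual distance $\gtrsim1$. Regard them as $p\times m$ matrices supported on one fixed row or column.

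For $i=1,\dots,k$, pick one such matrix $a_i$ and an integer $(i-1)J_0<j_i\le iJ_0$. Consider the impulse response
$$
g_t=\frac{\theta\,2^{-t/J}}{\sqrt{kJ}}\sum_{i=1}^ka_i\cos\frac{2\pi j_it}J,\qquad t\ge1 .
$$
Its order is at most $2k$. Orthogonality of the cosines over each period gives $\|G\|_2\le\theta$ and $\|G\|_\infty\le2\theta\sqrt J$. It also gives $\|G-G'\|_2\gtrsim\theta$ if two choices differ in at least $k/2$ positions.

A greedy selection yields at least $2^{-k}(2^{\bar m}J_0)^{k/2}$ choices that differ pairwise in this way. The logarithm of this number is $\gtrsim n(q+\log T)$.

Take $\theta^2=c\rho^2n(q+\log T)/T$ with a small absolute $c$. The assumption on $T$ ensures $\|G\|_\infty\le1$. Hence $b(G,0)\ge1/\sqrt2$, and (7) gives $\kappa_2(G,G')\ge\frac12\|G-G'\|_2$. The Kullback–Leibler divergence of each data law from that of the zero plant is at most $T\theta^2/(2\rho^2)$. Fano's inequality [20] completes the proof. $\square$

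For $T$ in this range, the chordal rate in Theorem 2(a) is thus optimal up to the logarithm. For fixed $m$ and $p$ it is optimal up to a constant.

### 4.2 A weakly actuated double pole

Repeated explosive eigenvalues are known to defeat least squares [17]. When they are weakly actuated, they limit every method.

**Proposition 3.** *Let $m=p=2$ and $0<\beta\le1$. Consider the plants $G=\beta R/(\zeta-2)$, where $R\ne0$ has its nonzero singular values in $[\frac1{10},1]$. They satisfy $b(G)\ge\beta/80$, and their matrices $A_F$ have spectral radius at most $1/2$. If $T\le\rho^2/(16\beta^2)$, then:*

(a) *every estimator has $\delta_2(G,\widehat G)\ge1/4$ with probability at least $1/3$ for one of these plants;*

(b) *every procedure that returns a proper rational controller fails to stabilize one of these plants with probability at least $1/3$.*

*Proof.* After orthogonal changes of input and output, each nonzero channel is $\sigma/(\zeta-2)$ with $\beta/10\le\sigma\le1$. The gain $K=-2/\sigma$ has margin at least $\sigma/8$. The Riccati equation $P=4P/(1+P)+\sigma^2$ gives $P>3$, so $A_F=2/(1+P)<1/2$ and $S<1/2$.

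Consequently $\|G_F(\infty)\|<1/2$ if $R$ has rank two, whereas $\|G_F(\infty)\|=1$ if it has rank one. Plants of different rank are therefore more than $1/2$ apart in $\delta_2$.

The output is $y_t=\beta Rx_t+v_t$, where $x_{t+1}=2x_t+u_t$. With $\bar u=\sum_{j<T}2^{-j-1}u_j$, we have $\mathbb E\|x_t-2^t\bar u\|^2\le2/3$. By Pinsker's inequality, replacing $x_t$ by $2^t\bar u$ changes the law of the data by at most $\beta\sqrt T/(2\rho)\le1/8$ in total variation. The modified data depend on $R$ only through $R\bar u$.

For (a), compare two priors on $R$. Under the first, $R=a_1a_2^T$ with independent uniform unit vectors. Under the second, $R=\max(|\cos\phi|,\frac1{10})\,O$, with a uniform angle $\phi$ and an independent uniform rotation $O$. Given $u$, the two laws of $R\bar u$ differ by at most $\mathbb P(|\cos\phi|<\frac1{10})<0.07$. The laws of the original data thus differ by less than $1/3$.

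Every test between the priors has error probability at least $1/3$ under one of them. An estimate with error below $1/4$ would determine the rank, which proves (a).

For (b), compare uniform rotations $R$ with uniform reflections. The laws of $R\bar u$ now coincide, so the same testing bound holds. Write the controller as a left-coprime polynomial fraction $K=D^{-1}E$ with $\det D$ monic. The closed-loop characteristic polynomial is
$$
\det\big((\zeta-2)D(\zeta)-\beta E(\zeta)R\big),
$$
and it is monic. If the loop is stable, its value at $\zeta=2$ is positive, so $\det E(2)\det R>0$. A stabilizing controller therefore determines the sign of $\det R$, which proves (b). $\square$

The factor $b^{-2}$ in the sample sizes of Theorem 2 and Corollary 2 is thus necessary up to logarithms, already for plants of order at most two.

## 5 Conclusion

One dithered trajectory determines nearly optimal $\mathcal H_2$-gap reduced models, even when the loop that produced it is unstable. The reason is that the component of the dither in the graph of the plant is invisible to every controller of the form (2). It remains a valid instrument at any signal size. The resulting chordal error bound has no system-dependent constant, and the stability margin enters only in the passage to the $\mathcal H_2$-gap.

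The results concern the information contained in exactly recorded data; they do not keep the signals bounded during the experiment. The convex method returns frequency response values and does not produce a rational model. Whether an efficient algorithm can return reduced models at the rate of Theorem 2 remains open.
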